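\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proofoftheorem}{Proof of Theorem}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf The Critical Drift Speed for Upper Confidence Bound Allocation Rules in Dynamic Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper studies bandit problems in which the mean rewards vary with time while one option leads the others by at least $\Delta$ at every step. Madhushani, Maithripala and Leonard stated that Upper Confidence Bound (UCB) rules built on sample averages have logarithmic regret on such problems. We show that this depends on the speed of the drift, and we find the critical speed. Let the means move by at most $b(t)/t$ per step and let $\Psi$ be the exploration function. When both are powers of $\log t$, with $\Psi$ the higher power, the worst case regret has order $\Psi(n)+n\exp(-\Theta(\Psi(n)/b(n)))$. Among rules with slowly increasing $\Psi$, logarithmic regret is attainable if and only if $b$ is bounded. A drift of $(\log t)^{1+\eps}/t$ per step, common to two Bernoulli options, already gives UCB1 linear regret. Even for bounded $b$, the usual factor $1/\Delta^2$ in the number of suboptimal samples becomes $e^{1/\Delta}$, which is sharp up to a power of $\Delta$.
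\end{abstract}

\section{Introduction}
In a \textit{Multi-Armed Bandit} (MAB) problem an agent repeatedly selects one of several options and sees only the reward of that option. For static reward distributions, Lai and Robbins \cite{LR} showed that the expected regret of a uniformly good rule grows at least logarithmically. This order is attained by \textit{Upper Confidence Bound} (UCB) rules \cite{Agrawal,Auer,Reverdy}, which add an exploration bonus to an estimate of each mean. The paper \cite{Salomon} treats general exploration functions, and \cite{FG} shows by a change of measure that a rule tuned for the wrong reward law can have polynomial regret.

When the best option changes with time, one usually modifies the rule so that it forgets, through discounting, sliding windows or restarts \cite{GM,BGZ,WS}. For restless Markovian rewards, \cite{TL} avoids sampling bias by averaging over regenerative cycles only. The work \cite{MT} proves that unmodified UCB can have linear regret after one jump of the rewards. There the rewards are noise free, the options are tied before the jump, and the instance depends on the horizon.

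A milder situation is that of rewards which vary while the best option stays the same. For constant gaps, the randomized rules of \cite{WL,ZS} have logarithmic regret under any common drift, and \cite{Zierahn} studies best arm identification under such drift. The simulations in \cite{ZS} show UCB1 doing poorly when the common level jumps between phases of growing length.

Madhushani, Maithripala and Leonard \cite{MML} introduced a class of \textit{Dynamic Multi-Armed Bandit} (DMAB) problems with a fixed best option, in which a linear system generates the rewards. Their Theorem 1 states that a UCB rule with exploration function $\Psi$ and the ordinary sample average selects an option with gap $\Delta$ only $O(\Psi(n)/\Delta^2)$ times in expectation. The proof uses the pointwise gap as a lower bound on the difference of two time averaged means. These averages run over different sets of times, so this step fails in general. A crude counterexample is immediate: take noise free rewards, and lower them all exactly when the rule is about to select the best option. That example needs jumps synchronized with the rule, and it says nothing about noisy rewards that vary gradually.

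In this paper we determine how much gradual variation the conclusion of \cite{MML} tolerates. Our main result is a lower bound, given by a fixed two-armed Bernoulli problem with a constant gap. We match it, up to constants in the exponent, by an upper bound for any number of options. Together they show that a change of order $1/t$ per step is the exact limit for logarithmic expected regret. This is the rate that \cite{MML} imposes on the process noise, but not on the deterministic dynamics. The upper bound needs no stationarity, mixing or long run means, and the ranges of the means may overlap. We know of no earlier result that gives either side of this threshold.

Section-\ref{Secn:Problem} defines the class of problems. Section-\ref{Secn:Rules} states the bounds and derives the critical speeds. Section-\ref{Secn:Example} constructs the example behind the lower bound. The theorems are proved in the appendix.

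\section{Slowly Drifting Multi-Armed Bandit Problem}\label{Secn:Problem}
Consider $k\geq2$ options and a filtration $\{\mathcal F_t\}$. The reward $X_i^t\in[0,1]$ of option $i$ at step $t$ is $\mathcal F_t$ measurable, with mean $\mu_i^t\triangleq E(X_i^t|\mathcal F_{t-1})$. The agent makes an $\mathcal F_{t-1}$ measurable choice $\varphi_t$ and observes $X^t_{\varphi_t}$. Let $\Delta>0$ and let $b(t)\geq1$ be nondecreasing.

\begin{assumption}\label{As:Main}
Almost surely, for all $t\geq1$ and $i\neq1$,
\begin{align}
\mu_1^t-\mu_i^t\geq\Delta,\qquad |\mu_1^{t+1}-\mu_1^t|\leq \frac{b(t)}{t}.\label{eq:Class}
\end{align}
\end{assumption}

We write $\MM(\Delta,b)$ for the class of these problems. The agent does not know which option is the best. The means may be random, so process noise is allowed provided that (\ref{eq:Class}) holds along every path. In our examples the means are deterministic and all of them obey the speed limit.

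Let $T_i(t)\triangleq\sum_{u\leq t}\mathbb I_{\{\varphi_u=i\}}$. The sample average and the time averaged mean of option $i$ are
\begin{align*}
\widehat X_i^t&\triangleq\frac1{T_i(t)}\sum_{u\leq t}X_i^u\,\mathbb I_{\{\varphi_u=i\}},\\
\widehat\mu_i^t&\triangleq\frac1{T_i(t)}\sum_{u\leq t}\mu_i^u\,\mathbb I_{\{\varphi_u=i\}}.
\end{align*}
The expected cumulative regret $R_n\triangleq E\sum_{t\leq n}(\mu_1^t-\mu^t_{\varphi_t})$ satisfies
\begin{align}
\Delta\sum_{i\neq1}E(T_i(n))\leq R_n\leq\sum_{i\neq1}E(T_i(n)).\label{eq:Regret}
\end{align}
Every asymptotic statement concerns a fixed problem as $n\to\infty$.

\section{Asymptotic Regret of UCB Based Allocation Rules}\label{Secn:Rules}
We first specify the rules. The scale $\sigma^2$ of \cite{MML} is absorbed into $\Psi$.

\begin{definition}
A function $\Psi$ is \emph{slowly increasing} if it is positive for $t\geq2$, nondecreasing and unbounded, and $\Psi(t+1)-\Psi(t)=o(\Psi(t)/t)$.
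\end{definition}

Such a function satisfies $\Psi(t)=t^{o(1)}$. For each fixed $L$ it also satisfies, as $s\to\infty$ and uniformly in $s\leq t\leq Ls$,
\begin{align}
\Psi(t)/\Psi(s)=1+o(1)\,(t-s)/s.\label{eq:Slow}
\end{align}
Examples are $\alpha(\log t)^\rho$ with $\alpha,\rho>0$.

\begin{definition}
The \emph{UCB rule} with a slowly increasing exploration function $\Psi$ samples each option once. For $t\geq k$ it then takes $\varphi_{t+1}$ to be a maximizer of the index
\begin{align*}
Q_i^t\triangleq\widehat X_i^t+C_i^t,\qquad C_i^t\triangleq\sqrt{\Psi(t)/T_i(t)}.
\end{align*}
Ties are broken using only past observations and independent randomization.
\end{definition}

The choice $\Psi(t)=2\log t$ gives UCB1 \cite{Auer}. The lower bound is expressed through
\begin{align*}
\Gamma(n)\triangleq\sum_{t=3}^n\frac{\Psi(t)-\Psi(t-1)}{b(t)}.
\end{align*}

\begin{theorem}\label{Th:Lower}
There is an absolute constant $K$ with the following property. Let $\Delta\leq1/10$ and let $b(t)\geq100$ for large $t$. For every UCB rule there are constants $c,t_*>0$ and a two-armed problem in $\MM(\Delta,b)$ such that, for all $n\geq t_*$,
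\begin{align*}
\PP\big(T_1(t)\leq50\Psi(t)\ \text{for all}\ t_*\leq t\leq n\big)\geq c\,e^{-K\Gamma(n)}.
\end{align*}
The rewards are independent Bernoulli variables with means in $[0.1,0.9]$ and $\mu_1^t-\mu_2^t\equiv\Delta$. In particular,
\begin{align*}
R_n=\Omega\big(n\,e^{-K\Gamma(n)}\big).
\end{align*}
If $\Gamma$ is bounded, then with positive probability the best option is selected only $O(\Psi(n))$ times in the first $n$ steps.
\end{theorem}

For powers of $\log t$, with $\Psi$ the higher power, $\Gamma(n)$ has the order of $\Psi(n)/b(n)$. The next result shows that this order is correct.

\begin{theorem}\label{Th:Upper}
Consider a UCB rule and a problem in $\MM(\Delta,b)$. Let $h$ be nondecreasing, with $h(t)\leq\Psi(t)/b(t)$ and $h(t)/\log\Psi(t)\to\infty$. For each $0<\eps\leq\Delta/10$ there is an almost surely finite random variable $\tau$ such that, for all $i\neq1$ and $n\geq k$,
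\begin{align}
T_i(n)\leq e^{1/(\Delta-7\eps)}\left(\frac{\Psi(n)}{\eps^2}+\tau+1\right),\label{eq:Pathwise}
\end{align}
and $\PP(\tau>t)\leq e^{-\eps^4h(t)/2}$ for large $t$. In particular, with $\kappa\triangleq\Delta^4/20000$,
\begin{align}
R_n=O\Big(\Psi(n)+\sum_{t=2}^ne^{-\kappa h(t)}\Big).\label{eq:Upper}
\end{align}
\end{theorem}

Taking $\eps=\Delta^2/10$ in (\ref{eq:Pathwise}) gives, almost surely,
\begin{align*}
\limsup_{n\to\infty}T_i(n)/\Psi(n)\leq1100\,\Delta^{-4}e^{1/\Delta}.
\end{align*}
The exponential factor cannot be removed, even when the drift is slow.

\begin{theorem}\label{Th:Constant}
Let $\Delta\leq1/10$. For every UCB rule there are deterministic means with $\mu_1^t-\mu_2^t\equiv\Delta$ and $|\mu_1^{t+1}-\mu_1^t|\leq\Delta^2/t$ such that, for any rewards in $[0,1]$ with these means,
\begin{align*}
\limsup_{n\to\infty}T_2(n)/\Psi(n)\geq e^{1/\Delta}/110
\end{align*}
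almost surely. The same bound holds for $E(T_2(n))$.
\end{theorem}

\subsection{Critical Drift Speeds}
Fix $\Delta\leq1/10$. We first let the agent choose $\Psi$ freely.

\begin{corollary}\label{Cor:Best}
\begin{enumerate}
\item Some UCB rule has $R_n=O(\log n)$ on every problem in $\MM(\Delta,b)$ if and only if $b$ is bounded. If $b$ is unbounded, every rule with $\Psi(t)=O(\log t)$ has $R_n=n^{1-o(1)}$ on some problem in the class.
\item Let $b(t)=b_0(1+\log t)^\beta$, with $b_0\geq100$ and $\beta\geq0$. Some UCB rule has $R_n=O(b(n)\log n)$ throughout $\MM(\Delta,b)$. For every UCB rule, some problem in the class has
\begin{align*}
\limsup_{n\to\infty}\frac{R_n}{b(n)\log n}\geq\frac{\Delta}{4K(1+\beta)}.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the upper bounds use (\ref{eq:Upper}) with $h(t)=(2/\kappa)\log t$ and $\Psi=bh$, after replacing a bounded $b$ by its supremum.

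Lemma \ref{Lem:Index} in the appendix and (\ref{eq:Regret}) give $R_n\geq\Delta\Psi(n)/2$ for large $n$ on every problem. Logarithmic regret therefore requires $\Psi(t)=O(\log t)$. If $b$ is unbounded, then $\Gamma(n)=o(\Psi(n))$, and Theorem \ref{Th:Lower} completes the first part.

For the second part put $\delta=1/(2K(1+\beta))$. If $\Psi(n)>\delta b(n)\log n$ infinitely often, use $R_n\geq\Delta\Psi(n)/2$. Otherwise summation by parts and the inequality $1-b(t)/b(t+1)\leq\beta/(t\log t)$ give
\begin{align*}
\Gamma(n)&\leq\frac{\Psi(n)}{b(n)}+\sum_{t=3}^{n-1}\frac{\Psi(t)}{b(t)}\Big(1-\frac{b(t)}{b(t+1)}\Big)\\
&\leq\delta(1+\beta)\log n+O(1).
\end{align*}
Theorem \ref{Th:Lower} then gives $R_n=\Omega(\sqrt n)$.
\end{IEEEproof}

For the usual logarithmic rules, substitution into Theorems \ref{Th:Lower} and \ref{Th:Upper} with $h=\Psi/b$ gives the following.

\begin{corollary}\label{Cor:Log}
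Let $\Psi(t)=\alpha\log t$ and $b(t)=b_0(1+\log t)^\beta$ with $b_0\geq100$, and consider the problems in $\MM(\Delta,b)$.
\begin{enumerate}
\item If $\beta=0$, every problem has $R_n=O(\log n+n^{1-\kappa\alpha/b_0})$, and some problem has $R_n=\Omega(n^{1-K\alpha/b_0})$.
\item If $0<\beta<1$, the worst case regret is $n\exp(-\Theta((\log n)^{1-\beta}))$. Nevertheless, on every problem, $T_i(n)=O(\log n)$ almost surely for $i\neq1$.
\item If $\beta>1$, some problem has $R_n=\Omega(n)$.
\end{enumerate}
\end{corollary}

\begin{remark}
A logarithmic rule thus has two critical speeds. Its expected regret ceases to be logarithmic at a speed of order $1/t$. Its regret along almost every path ceases to be logarithmic at the speed $(\log t)^{1+o(1)}/t$. Both failures are due to the rule, since the rules of \cite{WL,ZS} have logarithmic regret on our examples.
\end{remark}

\section{Example: Rare Dips Common to Both Options}\label{Secn:Example}
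In this section we construct the problem of Theorem \ref{Th:Lower}. Suppose that the worse option is selected nearly all the time. Its index then follows the running average of its mean, and the best option is sampled only when this average comes down to the index of the best option. We lower both means once each time $\Psi$ doubles. This draws almost all samples of the best option into periods when it pays little.

The exceptions occur at the end of a dip. The means cannot recover at once, so the running average falls by a further $O(1/b)$ while they rise. This exposes a fraction $O(1/b)$ of the $O(\Psi)$ samples of the best option to better rewards. Only these samples have to be unlucky for the wrong option to keep its lead.

Let $j_0$ be large, and define
\begin{align*}
t_j\triangleq\min\{t:\Psi(t)\geq2^j\},\qquad w_j\triangleq\lceil2t_j/b(t_j)\rceil.
\end{align*}
By (\ref{eq:Slow}), $\Psi(t_j)/2^j\to1$ and $t_{j+1}/t_j\to\infty$. For each $j\geq j_0$ we will choose an integer $s_j\in[t_j/10,t_j/2]$, and we put $e_j\triangleq s_j+\lceil s_j/100\rceil$. The mean $\mu_1^t$ equals $0.9$, except that it
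\begin{enumerate}
\item falls linearly to $0.2$ on $[s_j,e_j]$,
\item equals $0.2$ on $[e_j,t_j]$,
\item rises linearly to $0.9$ on $[t_j,t_j+w_j]$.
\end{enumerate}
We set $\mu_2^t=\mu_1^t-\Delta$ and take independent Bernoulli rewards. The two slopes are at most $70/s_j$ and $0.35\,b(t_j)/t_j$, so (\ref{eq:Class}) holds for large $j_0$. For a logarithmic rule the total variation of the means up to step $n$ is only $O(\log\log n)$.

Let $a_t\triangleq t^{-1}\sum_{u\leq t}\mu_2^u$. As $s_j$ runs through its range, $a_{t_j}$ moves from below $0.28$ to above $0.44$ in steps of size $O(1/t_j)$. Given any depths $\lambda_j\in[0.39,0.40]$, we can therefore choose the $s_j$ successively so that
\begin{align}
a_{t_j}=\lambda_j+O(1/t_j).\label{eq:Depth}
\end{align}
The depths are selected in the appendix by an averaging argument. For large $j_0$, and for any depths,
\begin{align}
a_t&\geq0.55&&\text{off }\textstyle\bigcup_j[e_j,2t_j],\label{eq:A1}\\
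a_t&\geq a_{t_j}&&\text{on }[e_j,t_j],\label{eq:A2}\\
a_t&\geq a_{t_j}-\frac{w_j}{t_j}+\frac{t-t_j}{10t_j}&&\text{on }[t_j,2t_j].\label{eq:A3}
\end{align}

For (\ref{eq:A1}), note that $a_t=0.9-\Delta$ before the first dip and that $a_{2t_j}\geq(0.389+0.8\cdot0.97)/2>0.55$. The average then increases until $s_{j+1}$, where it exceeds $0.79$, and a falling segment lowers it by at most $0.011$. Inequality (\ref{eq:A2}) holds because $\mu_2^t$ is at its minimum on $[e_j,t_j]$. Inequality (\ref{eq:A3}) follows from
\begin{align*}
t(a_t-a_{t_j})=\sum_{u=t_j+1}^t(\mu_2^u-a_{t_j})\geq0.2(t-t_j)-w_j.
\end{align*}
Since $w_j/t_j\leq0.02+1/t_j$, the three inequalities also give $a_t\geq0.369$ for all $t$.

\begin{remark}
The example is a DMAB problem in the sense of \cite{MML}. In the notation of that paper, take $\theta^t=(1,\mu_1^t)^T$, $B^t=0$, $\gamma_i^t=1$, $H_1=(0,1)$, $H_2=(-\Delta,1)$, $g_i^t=\sqrt{\mu_i^t(1-\mu_i^t)}$ and
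\begin{align*}
A^t=\begin{bmatrix}1&0\\ \mu_1^t-\mu_1^{t-1}&1\end{bmatrix}.
\end{align*}
Products of consecutive $A^t$ have norm in $[1,2]$, and the noise $(X_i^t-\mu_i^t)/g_i^t$ is bounded with unit variance. Hence Assumptions 1 and 2 of \cite{MML} hold.
\end{remark}

\section{Conclusion}
A fixed best option is not enough for UCB rules built on sample averages to have logarithmic regret. They achieve it, with a large enough exploration constant, when the best mean moves by $O(1/t)$ per step, and no faster speed limit suffices. At the speed $(\log t)^\beta/t$ their best regret has order $(\log n)^{1+\beta}$, and even at the speed $1/t$ the leading constant is exponential in $1/\Delta$. We have not determined how the constant in the exponent of (\ref{eq:Upper}) should depend on $\Delta$, nor the behavior at $\beta=1$ in Corollary \ref{Cor:Log}. Exploration functions that are not slowly increasing are outside our results.

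\appendix
We begin with two lemmas. Throughout, ``large'' means beyond a deterministic threshold.

\begin{lemma}\label{Lem:Index}
Let $\eps>0$. For large $t$ and every $i$, a UCB rule satisfies $T_i(t)\geq\Psi(t)/2$ and $Q_i^t\leq3$. Moreover,
\begin{align}
0\leq Q_i^{t+1}-Q_i^t&\leq\frac{\eps}{t+1}&&\text{if }\varphi_{t+1}\neq i,\label{eq:Idle}\\
Q_i^{t+1}-Q_i^t&\geq\frac{X_i^{t+1}-Q_i^t}{T_i(t+1)}&&\text{if }\varphi_{t+1}=i.\label{eq:Active}
\end{align}
\end{lemma}

\begin{IEEEproof}
Some option $j$ is selected at least $t/(2k)$ times in $(t/2,t]$. Let $s+1$ be the last of these steps. Then $C_j^s=o(1)$, so $C_i^s\leq Q_i^s\leq Q_j^s\leq1+o(1)$. Thus $T_i(t)\geq(1-o(1))\Psi(s)\geq\Psi(t)/2$, which also gives $Q_i^t\leq3$.

For an option that is not selected, the increment of the index is $C_i^t(\sqrt{\Psi(t+1)/\Psi(t)}-1)=o(1/t)$. For the selected option, $T_iQ_i=T_i\widehat X_i+\sqrt{\Psi T_i}$ increases by at least $X_i^{t+1}$, which is (\ref{eq:Active}).
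\end{IEEEproof}

\begin{lemma}\label{Lem:Tail}
Let $\xi^u\triangleq X^u_{\varphi_u}-\mu^u_{\varphi_u}$, let $r$ be a stopping time, and let $I_u\in\{0,1\}$ be $\mathcal F_{u-1}$ measurable. For $\eps,D>0$ and either sign,
\begin{align*}
\PP\Big(\exists\,s>r:\sum_{u=r+1}^sI_u(\pm\xi^u-\eps)\geq D\Big)\leq e^{-8\eps D}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Hoeffding's lemma \cite{Hoeffding} gives $E(e^{\pm8\eps\xi^u}|\mathcal F_{u-1})\leq e^{8\eps^2}$. The exponential of $8\eps$ times the sum is therefore a nonnegative supermartingale starting at one. The maximal inequality gives the bound.
\end{IEEEproof}

\medskip
\begin{proofoftheorem}
We use a change of measure in the manner of \cite{LR,FG}, arranged so that it is paid for on only a small fraction of the samples.

Let $\PP'$ be the law under which option 2 is as in section-\ref{Secn:Example}, while the successive samples $Y_1,Y_2,\ldots$ of option 1 are independent Bernoulli variables with mean $0.2$. Let $\bar Y_m$ be the average of the first $m$ of them. Call a sample of option 1 at step $u$ \emph{exposed} if the mean $\mu_1^u$ of section-\ref{Secn:Example} differs from $0.2$. Let $U_n$ count the exposed samples up to step $n$.

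\emph{Step 1: choice of the depths.} Put
\begin{align*}
d_j\triangleq\frac{w_j}{t_j}+5t_j^{-1/3},\qquad q_j(m)\triangleq\bar Y_m+\sqrt{\frac{\Psi(t_j)}{m}}.
\end{align*}
Let $M_j(x)$ be the least integer $m\in[\Psi(t_j)/4,50\Psi(t_j)]$ with $q_j(m)<x$, or $\lfloor50\Psi(t_j)\rfloor$ if there is none. This function is nonincreasing in $x$, and its law does not depend on the depths. Define
\begin{align*}
N_j(\lambda)\triangleq M_j(\lambda-d_j)-M_j(\lambda+d_j)\geq0.
\end{align*}
Cancelling the common part of two integrals gives
\begin{align*}
\int_{0.39}^{0.40}N_j(\lambda)\,d\lambda\leq2d_j\cdot50\Psi(t_j).
\end{align*}
We can therefore fix deterministic depths $\lambda_j\in[0.39,0.40]$ with
\begin{align}
E'(N_j(\lambda_j))\leq10^4d_j\Psi(t_j).\label{eq:Average}
\end{align}

\emph{Step 2: option 2 keeps the lead under $\PP'$.} Let $G$ be the event that
\begin{align*}
\Big|\sum_{u\leq t}(X_2^u-\mu_2^u)\Big|&\leq t^{2/3}\quad\text{for all }t\geq t_*,\\
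|\bar Y_m-0.2|&\leq0.01\quad\text{for all }m\geq\Psi(t_*)/2,\\
T_1(t_*)&\leq50\Psi(t_*).
\end{align*}
We first choose $t_*$ large. We then choose $j_0$ large, and in particular so that $t_{j_0}/10>t_*$ and $\Psi(t_{j_0})/4>t_*$.

By Hoeffding's inequality the first two conditions hold with probability tending to one as $t_*\to\infty$, uniformly in the means. The third concerns the static problem with means $0.2$ and $0.9-\Delta$. In that problem both sample averages converge almost surely, so option 1 is eventually selected only when $C_1^t\geq1/2$. Hence $T_1(t)\leq4\Psi(t)+O(1)$ almost surely. We may thus assume that $\PP'(G)\geq3/4$.

On $G$, for all $t\geq t_*$,
\begin{align}
T_1(t)\leq50\Psi(t),\qquad|Q_2^t-a_t|\leq2t^{-1/3}.\label{eq:Lead}
\end{align}
Indeed, the first inequality implies the second, since then $T_1(t)/t$ and $C_2^t$ are $o(t^{-1/3})$. The second gives $Q_2^t\geq0.365$. Option 1 can then be selected only if $C_1^t\geq0.155$, and so only if $T_1(t)\leq42\Psi(t)$. This proves the first inequality at $t+1$, and (\ref{eq:Lead}) follows by induction.

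\emph{Step 3: few samples are exposed.} We show that on $G$, for $j\geq j_0$,
\begin{align}
T_1(t_j)&\geq M_j(\lambda_j+d_j),\label{eq:Before}\\
T_1(e_{j+1})&\leq M_j(\lambda_j-d_j).\label{eq:After}
\end{align}

By (\ref{eq:Lead}) there is an $s$ with $t_j-50\Psi(t_j)-1\leq s<t_j$ and $\varphi_{s+1}=2$. Then $Q_1^s\leq Q_2^s$. By (\ref{eq:Slow}), (\ref{eq:Depth}) and (\ref{eq:Lead}),
\begin{align*}
q_j(T_1(s))\leq\lambda_j+3t_j^{-1/3}<\lambda_j+d_j.
\end{align*}
Lemma \ref{Lem:Index} gives $T_1(s)\geq\Psi(t_j)/4$, and (\ref{eq:Before}) follows.

For (\ref{eq:After}) write $M=M_j(\lambda_j-d_j)$. On $G$ we have $q_j(\lfloor50\Psi(t_j)\rfloor)<0.36<\lambda_j-d_j$, and hence $q_j(M)<\lambda_j-d_j$. Since $0.19\leq\bar Y_M\leq0.21$, this gives $\sqrt{\Psi(t_j)/M}<0.21$.

Suppose that $T_1(t)=M$ for some $t<e_{j+1}$. Then $t\geq M>t_*$. It suffices to prove $Q_1^t<Q_2^t$, and there are four cases.
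\begin{itemize}
\item If $t$ lies in no interval $[e_l,2t_l]$, we use $\Psi(t)\leq2\Psi(t_j)$ and (\ref{eq:A1}). They give $Q_1^t<0.21(1+\sqrt2)<0.54\leq Q_2^t$.
\item If $t\in[e_l,2t_l]$ with $l<j$, then $\Psi(t)\leq0.51\Psi(t_j)$. Thus $Q_1^t<0.21(1+\sqrt{0.51})<0.365\leq Q_2^t$.
\item If $t\in[e_j,t_j]$, then $Q_1^t\leq q_j(M)<\lambda_j-5t_j^{-1/3}$. The last expression is at most $Q_2^t$ by (\ref{eq:A2}), (\ref{eq:Lead}) and $t\geq t_j/10$.
\item If $t\in[t_j,2t_j]$, then (\ref{eq:Slow}) gives $Q_1^t<\lambda_j-d_j+(t-t_j)/(10t_j)$. The last expression is at most $Q_2^t$ by (\ref{eq:A3}) and (\ref{eq:Lead}).
\end{itemize}
This proves (\ref{eq:After}). No sample taken in $[e_j,t_j]$ is exposed, so on $G$
\begin{align*}
U_n\leq t_{j_0}+\sum_{j\geq j_0:\,t_j\leq n}N_j(\lambda_j).
\end{align*}

\emph{Step 4: change of measure.} The series $\sum_j\Psi(t_j)t_j^{-1/3}$ converges. Also $\Psi(t_j)\leq3(\Psi(t_j)-\Psi(t_{j-1}))$, and $b$ is nondecreasing. Therefore
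\begin{align*}
\sum_{j\geq j_0:\,t_j\leq n}d_j\Psi(t_j)\leq6\Gamma(n)+O(1).
\end{align*}
Let $B_n$ be the event that $T_1(t)\leq50\Psi(t)$ for all $t_*\leq t\leq n$ and that $U_n\leq K_0\Gamma(n)+c_0$, where $K_0=24\cdot10^4$. By (\ref{eq:Average}) and Markov's inequality, there is a $c_0$ independent of $n$ for which $\PP'(B_n)\geq3/4-1/4$.

The event $B_n$ is determined by the choices and observations up to step $n$. In the likelihood ratio of $\PP$ to $\PP'$ on these, each exposed sample contributes a factor of at least $0.1/0.8$, and every other sample contributes the factor one. Hence
\begin{align*}
\PP(B_n)\geq\tfrac12\,8^{-K_0\Gamma(n)-c_0}.
\end{align*}
This is the first claim, with $K=K_0\log8$. The regret bound follows from (\ref{eq:Regret}). If $\Gamma$ is bounded, the events in the theorem decrease to an event of positive probability.\hfill$\blacksquare$
\end{proofoftheorem}

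\medskip
\begin{proofoftheorem}
Call a time $t\geq k$ \emph{bad} if
\begin{align*}
\varphi_{t+1}\neq1\quad\text{and}\quad Q_1^t<\mu_1^{t+1}-5\eps.
\end{align*}
The index of the best option may lag far behind its current mean. We show that, with high probability, this happens only while that option is being selected. Step 1 rests on the fact that an index rule stays with an option whose index is rising, which is familiar from Weber's proof of the Gittins index theorem \cite{Weber}.

Let $r_j+1$ be the step of the $j$th sample of option 1. Then $r_j$ is a stopping time. For large $m$ put
\begin{gather*}
u_m\triangleq\max\{t:\Psi(t)\leq2m\},\\
\ell\triangleq\Big\lfloor\frac{\eps^2m}{2b(u_m)}\Big\rfloor,\qquad D\triangleq\frac{\eps\ell}{2}.
\end{gather*}
Then $\eps^2h(u_m)/4-1\leq\ell\leq m/2$ and $m\leq\Psi(u_m)$. Let $\mathcal E_m$ be the event that, for some $j\in(m-\ell,m]$ and some $s>r_j$, one of the following inequalities fails:
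\begin{align}
\sum_{u=r_j+1}^s\mathbb I_{\{\varphi_u=1\}}(\xi^u+\eps)&>-D,\label{eq:Good1}\\
\sum_{u=r_j+1}^s\mathbb I_{\{\varphi_u\neq1\}}(\xi^u-\eps)&<D.\label{eq:Good2}
\end{align}
By Lemma \ref{Lem:Tail} and $h/\log\Psi\to\infty$, for large $m$,
\begin{align}
\PP(\mathcal E_m)\leq2\ell e^{-4\eps^2\ell}\leq m^{-2}e^{-\eps^4h(u_m)/2}.\label{eq:Em}
\end{align}

Let $t$ be large, with $\varphi_{t+1}\neq1$. Put $m=T_1(t)$, and suppose that $\mathcal E_m$ does not occur. Steps 1 and 2 show that $t$ is not bad. By Lemma \ref{Lem:Index}, $m\geq\Psi(t)/2$, so $m$ is large and $t\leq u_m$. For $j\in(m-\ell,m]$ we have $r_j\geq m/2$, so Lemma \ref{Lem:Index} also applies at $r_j$ and afterwards.

\emph{Step 1: the index was recently almost optimistic.} We claim that some $j\in(m-\ell,m]$ satisfies
\begin{align}
Q_1^{r_j}\geq\mu_1^{r_j+1}-3\eps.\label{eq:High}
\end{align}
Let $Z^s\triangleq Q_1^s-\max_{i\neq1}Q_i^s$. Split these $\ell$ samples into maximal blocks of consecutive steps. Each block starts with $Z\geq0$. Each is followed by the selection of another option, so it ends with $Z\leq0$. If (\ref{eq:High}) fails for every $j$, then (\ref{eq:Idle}), (\ref{eq:Active}) and $j\leq r_j+1$ give
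\begin{align*}
0&\geq\sum_j\big(Z^{r_j+1}-Z^{r_j}\big)\geq\sum_j\frac{X_1^{r_j+1}-Q_1^{r_j}-\eps}{j}\\
&\geq\sum_j\frac{\xi^{r_j+1}+\eps}{j}+\frac{\eps\ell}{m}.
\end{align*}
By (\ref{eq:Good1}) and summation by parts, the last sum is at least $-D/(m-\ell+1)$, which exceeds $-\eps\ell/m$. This is a contradiction.

\emph{Step 2: the mean has hardly moved since then.} Let $r=r_j$ satisfy (\ref{eq:High}), and put $z\triangleq Q_1^r-6\ell/m$. Option 1 is sampled at most $\ell$ times in $(r,t]$. By (\ref{eq:Active}) each sample lowers its index by at most $6/m$. Since $6\ell/m\leq\eps$,
\begin{align}
Q_1^s\geq z\geq\mu_1^{r+1}-4\eps\qquad(r\leq s\leq t).\label{eq:Level}
\end{align}

Let $b_*\triangleq b(\min\{2r,t\})$ and $w\triangleq\lfloor\eps r/b_*\rfloor$. We have $b_*\leq b(u_m)$. We also have $b_*\leq\Psi(2r)$, so $w=r^{1-o(1)}$. By (\ref{eq:Class}),
\begin{align}
|\mu_1^u-\mu_1^{r+1}|\leq\eps\quad\text{for }r<u\leq\min\{t,r+w\}+1.\label{eq:Still}
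\end{align}
If $t<r+w$, then (\ref{eq:Level}) and (\ref{eq:Still}) show that $t$ is not bad.

Suppose instead that $t\geq r+w$. Let $N_i$ count the samples of option $i\neq1$ in $(r,r+w]$, and let $N=\sum_{i\neq1}N_i$. Then $N\geq w-\ell$. If $N_i\geq1$, the index of option $i$ is at least $z$ just before the last of these samples. At time $r$ its sample average was at most $Q_1^r$. Its total reward in the window is therefore at least
\begin{align*}
z\,(T_i(r)+N_i-1)-\sqrt{2r\Psi(2r)}-Q_1^r\,T_i(r).
\end{align*}
Summing over these $i$ and using $\sum_iT_i(r)\leq r$, the suboptimal options earn at least $zN-6\ell r/m-o(w)$ in the window.

On the other hand, their means in the window are at most $z+5\eps-\Delta$, by (\ref{eq:Level}) and (\ref{eq:Still}). By (\ref{eq:Good2}) and $\Delta\geq10\eps$, they earn at most $(z-4\eps)N+D$. Comparing the two bounds, and using $r\geq m/2$ and $\eps\leq1/10$,
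\begin{align*}
4\eps w&\leq\frac{6\ell r}{m}+4\eps\ell+D+o(w)\\
&\leq\frac{7\ell r}{m}+o(w)\leq\Big(\frac72+o(1)\Big)\eps w.
\end{align*}
This is impossible for large $m$. Hence $t$ is not bad.

Now let $t$ be large. A bad time $t'\geq t$ forces $\mathcal E_m$ for some $m\geq\Psi(t)/2$, and every such $m$ has $u_m\geq t$. By (\ref{eq:Em}),
\begin{align*}
\PP(\text{some }t'\geq t\text{ is bad})\leq\tfrac12e^{-\eps^4h(t)/2}.
\end{align*}

\emph{Step 3: counting the suboptimal samples.} Let $\tau'$ be the least positive integer such that $\widehat X_i^s\leq\widehat\mu_i^s+\eps$ whenever $i\neq1$ and $T_i(s)\geq\tau'$. Lemma \ref{Lem:Tail}, with parameters $\eps/2$ and $\eps t/2$, gives $\PP(\tau'>t)\leq ke^{-2\eps^2t}$. Let $\tau$ be the least integer that is at least $\max\{k,\tau'\}$ and exceeds every bad time. Since $h(t)=o(t)$, it has the stated tail.

Put $m_0=\max\{\tau,\lceil\Psi(n)/\eps^2\rceil\}$. Suppose that $\varphi_{t+1}=i\neq1$, with $t<n$ and $T_i(t)\geq m_0$. Then $t\geq\tau$, so $t$ is not bad, and
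\begin{align*}
\widehat\mu_i^t+2\eps\geq Q_i^t\geq Q_1^t\geq\mu_i^{t+1}+\Delta-5\eps.
\end{align*}
Consequently
\begin{align*}
\widehat\mu_i^{t+1}-\widehat\mu_i^t=\frac{\mu_i^{t+1}-\widehat\mu_i^t}{T_i(t+1)}\leq-\frac{\Delta-7\eps}{T_i(t+1)}.
\end{align*}
The quantity $\widehat\mu_i$ lies in $[0,1]$ and changes only when option $i$ is sampled. Summing gives
\begin{align*}
(\Delta-7\eps)\log\frac{T_i(n)+1}{m_0+1}\leq1,
\end{align*}
which implies (\ref{eq:Pathwise}). Since $T_i(n)\leq n$, we may replace $\tau$ by $\min\{\tau,n\}$ there. Taking expectations with $\eps=\Delta/10$ gives (\ref{eq:Upper}).\hfill$\blacksquare$
\end{proofoftheorem}

\begin{remark}
As in \cite{MML}, the best option may be unavailable, and pay zero, at up to $\gamma\log t$ of the first $t$ steps. Let $\mu_1^u$ and $\xi^u$ refer to the reward that it would otherwise have paid. The only change in the proof is that the partial sums in Step 1 lose at most $\gamma\log t$. If $\gamma\log t\leq\eps^3h(t)/20$ for large $t$, this loss is at most $\eps\ell/4$ and is absorbed by taking $D=\eps\ell/4$. Then (\ref{eq:Pathwise}) holds with $\PP(\tau>t)\leq e^{-\eps^4h(t)/4}$.
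\end{remark}

\medskip
\begin{proofoftheorem}
Put $\delta=\Delta^2$ and $p_1=1$. The mean $\mu_1^t$ equals $1$ on $[p_j,p_j']$, where $p_j'>p_j$ is chosen with $\Psi(p_j')\geq2p_j/\delta$. It then falls by $\delta/t$ per step until it reaches $\Delta$ at a step $n_j$. Finally it rises at the same rate until it reaches $1$ at $p_{j+1}$. The last step of each segment is shortened if necessary. Let $\mu_2^t=\mu_1^t-\Delta$. The ratios $n_j/p_j'$ are bounded, so $\Psi(n_j)/\Psi(p_j')\to1$.

Theorem \ref{Th:Upper}, with $b=1$ and $h=\Psi$, gives $T_2(t)=o(t)$ almost surely. Lemmas \ref{Lem:Index} and \ref{Lem:Tail} give $\widehat X_i^t-\widehat\mu_i^t\to0$ almost surely. We work on the event where both hold. Since
\begin{align*}
\frac1t\sum_{u\leq t}\mu_1^u-\mu_1^t=\frac1t\sum_{u<t}u\,(\mu_1^u-\mu_1^{u+1})\leq\delta,
\end{align*}
we have $Q_1^t\leq\mu_1^t+\delta+o(1)$.

Given $t$, let $s<t$ be the last time with $\varphi_{s+1}=1$. Then $t-s=o(t)$, so $\mu_1$ varies by $o(1)$ on $[s,t]$. Also $\widehat\mu_2^s\leq Q_2^s+o(1)\leq Q_1^s+o(1)$. The quantity $\widehat\mu_2^t$ is a convex combination of $\widehat\mu_2^s$ and of means $\mu_2^u$ with $s<u\leq t$. Therefore
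\begin{align*}
\widehat\mu_2^t\leq\mu_1^t+\delta+o(1).
\end{align*}
It follows that, eventually, the $m$th sample of option 2 lowers $\widehat\mu_2$ by at most $(\Delta+2\delta)/m$, and that $\widehat\mu_2^{n_j}\leq\Delta+2\delta$.

By Lemma \ref{Lem:Index}, $T_2(p_j')\geq\Psi(p_j')/2\geq p_j/\delta$ for large $j$. At most a fraction $\delta$ of these samples precede $p_j$, so $\widehat\mu_2^{p_j'}\geq1-\Delta-\delta$. Hence, for all but finitely many $j$,
\begin{align*}
\log\frac{T_2(n_j)}{T_2(p_j')}\geq\frac{1-2\Delta-3\delta}{\Delta+2\delta}\geq\frac1\Delta-4.
\end{align*}
Thus $\liminf_jT_2(n_j)/\Psi(n_j)\geq e^{1/\Delta-4}/2\geq e^{1/\Delta}/110$ almost surely. Fatou's lemma gives the same bound for the expectation.\hfill$\blacksquare$
\end{proofoftheorem}

\end{document}
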